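# A SHARP KRUSKAL–KATONA THRESHOLD FOR UNISOLVENT SENSING OF ANALYTIC TYPED FIELDS IN EQUIVARIANT DEEPONETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite-sensor DeepONet can be made exactly equivariant when its samples determine the input within a finite-dimensional invariant space. For scalar fields, this takes as many sensors as the space has dimensions. For typed fields, each sensor returns up to $q$ numbers, and counting dimensions over all subspaces gives a lower bound $h$. We determine exactly how much the required number of sensors can exceed $h$ for real-analytic fields on a connected domain. Almost every family of $m$ sensors suffices when $h$ is below a threshold given by the Kruskal–Katona shadow function, and for every $m$ and $q$ we construct a space at the threshold on which all families of $m$ sensors fail. In particular, for $h>1$ the sensor number is at most $h+(h-1)\log q/\log h$. Rotation-invariant spaces on the sphere require at least $h+(h-1)\log q/\log(eh)$ sensors for an infinite family of parameters, so the sensor number is unbounded even at $h=2$. The upper bound also improves known covering theorems for irreducible representations of connected Lie groups: a subspace of dimension $r\le N^{1-\varepsilon}$ in a representation of dimension $N$ has at most $N/(\varepsilon r)$ translates that span. Finally, we construct invariant spaces on the circle where $\lceil h\rceil$ sensors give exact reconstruction but stable reconstruction takes order $h\log q$.

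## 1 INTRODUCTION

A Deep Operator Network (DeepONet) reads its input at finitely many locations (Lu et al., 2021). A continuous symmetry group generally moves these locations, so the raw samples carry no group action. Anonymous (2026), which we call the source paper, resolves this by reconstruction. Its Theorem B.1 shows that if sampling is injective on a finite-dimensional invariant space $E$, a pseudoinverse recovers the input and the model is exactly equivariant on $E$. Its Corollary B.2 controls noise through the smallest singular value of the sampling matrix. Injectivity, or *unisolvence*, is a hypothesis in both results. We ask how few sensors can satisfy it.

For scalar fields the answer is $\dim E$, and random locations work when the fields are analytic (Dell'Accio et al., 2023). The source paper also treats *typed states*, in which one location reports several coupled quantities, such as height and velocity. With $q$ channels, one might hope to divide the sensor count by $q$.

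Rigid motions show that this can fail. The velocity fields $a+x\times b$ form a six-dimensional space, and each sensor reports three numbers. Yet two sensors never suffice, because both miss a rotation about the line joining them. We show that a generalization of this example gives the worst possible failure for every number of channels and sensors.

The closest earlier work concerns an irreducible representation of dimension $N$ and asks how many translates of an $r$-dimensional subspace are needed to span it. Jezernik & Špenko (2025) call this number the additive diameter. It is a special case of our sensor number when the group is a connected Lie group. Two general bounds are known. Building on Ådlandsvik (1987) and Nenashev (2017), Blomenhofer & Casarotti (2023) obtain $N/r+r$ for irreducible algebraic families of subspaces. Jezernik & Špenko (2026) use averaging over a compact group to obtain $O((N/r)\log N)$; see also Vrana & Zuiddam (2026) for finite groups. The first bound is within a constant factor of $N/r$ only for $r=O(\sqrt N)$, and the second loses a logarithm.

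Our method comes from the hyperplane restriction theorem of Green (1989). Caviglia (2004) weakened the genericity assumption in that theorem, and Aramova et al. (1997) developed related results for exterior algebras. Lemma B.1 below is a version of Green's inequality, proved by his induction. The new steps are the reduction of an arbitrary sampling failure to this inequality and the construction of sampling spaces that attain the resulting threshold.

**Contributions.** For finite-dimensional spaces of analytic fields on connected domains, we prove the following.

1. We find the exact threshold below which a dimension count guarantees that $m$ sensors are unisolvent.
2. We attain the threshold for every $m$ and $q$. For $q=\binom nm$ with $n\ge 2$, the examples are real and invariant under $\mathrm{SO}(3)$ or $\mathrm O(2)$.
3. We bound additive diameters for connected Lie groups within a factor $1/\varepsilon$ of the dimension count whenever $r\le N^{1-\varepsilon}$.
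4. We show by example that the resulting sensor bounds do not extend to stable reconstruction.

Section 2 states the threshold theorem, and Section 3 presents the examples. Section 4 derives consequences, and Section 5 discusses scope. Appendix A lists the external results used, and Appendix B contains the proofs.

## 2 SENSOR NUMBERS OF TYPED FIELDS

### 2.1 Unisolvence and the Dimension Count

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Dimensions are taken over $\mathbb K$, and logarithms are natural unless a base is shown. **Throughout, $\Omega$ is a connected real-analytic manifold, $W$ is a finite-dimensional inner-product space, and $E\ne0$ is a finite-dimensional space of real-analytic maps $\Omega\to W$.**

When a group $G$ acts on $\Omega$ and linearly on $W$, it acts on fields by $(g\cdot u)(x)=\rho_W(g)u(g^{-1}x)$. Analyticity is automatic for finite-dimensional invariant spaces of continuous fields on a sphere or circle (Appendix A).

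For $\Xi=(x_1,\dots,x_m)\in\Omega^m$, write $\mathcal S_\Xi u=(u(x_1),\dots,u(x_m))$. The *sensor number* $s(E)$ is the least $m$ for which some $\mathcal S_\Xi$ is injective on $E$. For a subspace $F\subset E$, put $F(x)=\{u(x):u\in F\}$ and define

$$r(F)=\max_{x\in\Omega}\dim F(x),\qquad h(E)=\max_{0\ne F\subset E}\frac{\dim F}{r(F)}.$$

Thus $r(E)$ is the effective number of channels. The ratio $h(E)$ is the best lower bound on $s(E)$ obtainable by comparing unknowns with measurements on a subspace. It is analogous to the ratio in the matroid partition theorem of Edmonds (1965).

**Proposition 2.1 (Meaning of the sensor number).**

1. *We have $s(E)\ge h(E)\ge1$. If $m\ge s(E)$, almost every $\Xi\in\Omega^m$ is unisolvent.*
2. *If $E$ is $G$-invariant, then $h(E)$ is attained at an invariant subspace. In particular, $h(E)=\dim E/r(E)$ when $E$ is irreducible.*
3. *Let $\widehat{\mathcal F}=\Phi\circ\mathcal S_\Xi:E\to E$ use fewer than $s(E)$ sensors, with $\Phi$ arbitrary. In every norm, $\sup_{\|u\|\le1}\|\widehat{\mathcal F}(u)-u\|\ge1$. If $E$ is invariant and $\widehat{\mathcal F}$ is equivariant, there is a nonzero invariant subspace $E_0$ such that $\widehat{\mathcal F}(u+v)=\widehat{\mathcal F}(u)$ for all $u\in E$ and $v\in E_0$.*

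The reconstruction in the source paper therefore works with $s(E)$ sensors. With fewer, no choice of branch, trunk, or fusion can approximate even the identity on the unit ball of $E$.

### 2.2 The Threshold Theorem

The *shadow* $\partial\mathcal A$ of a family $\mathcal A$ of $m$-element sets consists of the $(m-1)$-element subsets of its members. For integers $m,q\ge1$ and $\nu\ge0$, define

$$\kappa_m(\nu)=\min_{|\mathcal A|=\nu}|\partial\mathcal A|,\qquad H_m(q)=1+\min_{1\le\nu\le q}\frac{\kappa_m(\nu)}{\nu}.$$

The Kruskal–Katona theorem computes $\kappa_m$ explicitly.

**Theorem 2.2 (Sharp sensor threshold).** *Let $m,q\ge1$.*

1. *If $r(E)\le q$ and $h(E)<H_m(q)$, then almost every family of $m$ sensors is unisolvent for $E$.*
2. *Over either field, there is a space $E$ on the circle with $\dim W\le q$, $h(E)=H_m(q)$, and $s(E)=m+1$. Over $\mathbb C$, it can be chosen $\mathrm{SO}(2)$-invariant.*

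Part 1 requires no group action. Two estimates for $H_m$ give more convenient forms.

**Corollary 2.3 (Explicit bounds).** *Let $r(E)\le q$ and $h=h(E)$. If $h=1$, then $s(E)=1$. Otherwise,*

$$h\ \le\ s(E)\ \le\ h+\min\left\{\frac{q-1}{2},\ (h-1)\frac{\log q}{\log h}\right\}.\tag{2.1}$$

## 3 EXTREMAL EXAMPLES

**Generalized rigid motions.** Let $c:\Omega\to\mathbb K^n$ be analytic, with $1,c_1,\dots,c_n$ linearly independent. Let $\mathcal A$ be a nonempty family of $m$-subsets of $\{1,\dots,n\}$, and let $\pi_{\mathcal A}:\Lambda^m\mathbb K^n\to\mathbb K^{\mathcal A}$ be the coordinate projection. Define

$$E_{\mathcal A}=\left\{x\mapsto\pi_{\mathcal A}\big(a+c(x)\wedge b\big):a\in\Lambda^m\mathbb K^n,\ b\in\Lambda^{m-1}\mathbb K^n\right\}.\tag{3.1}$$

The channels are indexed by $\mathcal A$, and the coordinates of $b$ that affect the field are indexed by $\partial\mathcal A$. These spaces always need $m+1$ sensors, however small the shadow is. Taking all $m$-subsets and a harmonic feature map $c$ gives examples for two of the source paper's symmetry groups.

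**Theorem 3.1 (Invariant lower bound).** *Let $n\ge2$ and $1\le m\le n$. There is a real space $E$ with $q=\binom nm$ channels such that*

$$h:=h(E)=H_m(q)=\frac{n+1}{n-m+1},\qquad s(E)=m+1\ \ge\ h+(h-1)\frac{\log q}{\log(eh)}.$$

*For odd $n$, it is an $\mathrm{SO}(3)$-invariant space on $\mathbb S^2$. For even $n$, it is an $\mathrm O(2)$-invariant space on $\mathbb S^1$.*

Table 3.1: Instances of Theorem 3.1.

| $(n,m)$ | Channels $q$ | Count $h$ | Sensors $s$ |
|---|---|---|---|
| $(3,2)$, rigid motions | $3$ | $2$ | $3$ |
| $(m+1,m)$ | $m+1$ | $(m+2)/2$ | $h+(q-1)/2$ |
| $(2\ell+1,\ell+1)$, $\ell\ge1$ | $\binom{2\ell+1}{\ell}\le4^\ell$ | $2$ | $\ell+2\ge2+\log_4q$ |

In the last row, for every subspace of $E$, one generic sensor measures at least half of its dimensions. Nevertheless, the sensor number is unbounded.

**Rotating probe arrays.** Our second example concerns noise. Give $E$ the $L^2$ norm for the uniform probability measure, and put

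$$\sigma_{\min}(\Xi)^2=\min_{\|u\|=1}\sum_i|u(x_i)|^2.$$

In orthonormal coordinates, $1/\sigma_{\min}(\Xi)$ is the noise amplification in Corollary B.2 of the source paper.

**Theorem 3.2 (Cost of stability).** *For every integer $k\ge2$, there are $\mathrm{SO}(2)$-invariant spaces $E$ on the circle, with arbitrarily large numbers $q$ of real scalar channels, such that $h=h(E)\in[k/2,2k]$ and:*

1. *$s(E)=\lceil h\rceil$;*
2. *every family of at most $\frac1{48}h\log q$ sensors has $\sigma_{\min}\le\exp(-q^{1/3}/2)$;*
3. *for every $m>12h\log q$, some family of $m$ sensors has $\sigma_{\min}^2\ge m/2$.*

Thus the saving of $\log h$ in (2.1) cannot be retained in general if reconstruction must be stable.

## 4 RESULTS FOR PHYSICAL TYPES AND REPRESENTATIONS

For states with few channels, Corollary 2.3 determines the sensor number almost exactly. Table 4.1 covers every finite-dimensional invariant space of the stated type, including spaces whose channels are coupled by linear constraints.

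Table 4.1: Sensor numbers for field types used in the source paper.

| Type | Bound on $r(E)$ | Sensor number |
|---|---|---|
| Scalar on $\mathbb S^2$ | $1$ | $\dim E$ (classical) |
| Tangent velocity on $\mathbb S^2$ | $2$ | $\lceil\dim E/2\rceil$ |
| Height and tangent velocity on $\mathbb S^2$ | $3$ | $h\le s\le h+1$ |
| Thermoelastic state, analytic on the open annulus | $5$ | $h\le s\le h+2$ |

For the second row, the stabilizer of a point acts irreducibly on the tangent plane. Every nonzero invariant subspace therefore has $r=2$, and Proposition 2.1 gives $h=\dim E/2$. In the third row, the extra sensor can be necessary: split the rigid motions into their normal and tangential parts.

The theorem also has a consequence in representation theory.

**Corollary 4.1 (Spanning by translates).** *Let $V$ be a continuous irreducible representation of a connected Lie group, of finite dimension $N$. Let $U\subset V$ have dimension $r$, with $0<r<N$. The least number of translates of $U$ that span $V$ is at most*

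$$\min\left\{\frac Nr+\frac{r-1}2,\ \ 1+\left(\frac Nr-1\right)\frac{\log N}{\log(N/r)}\right\}.$$

*If $r\le N^{1-\varepsilon}$ with $0<\varepsilon\le1$, this number is at most $N/(\varepsilon r)$.*

The first term is a modest refinement of the bound of Blomenhofer & Casarotti (2023). The second improves the order of growth. For example, when $r=N^{3/4}$, the better of the two general bounds in Section 1 is $O(N^{1/4}\log N)$. Corollary 4.1 gives $4N^{1/4}$, and at least $N^{1/4}$ translates are necessary.

## 5 DISCUSSION AND CONCLUSIONS

For analytic fields on connected domains, Theorem 2.2 gives the best guarantee of unisolvence that can be stated in terms of $h$ and $q$. Grouping channels into one sensor achieves nearly the full saving predicted by dimension counting when $q$ is small. With many channels the prediction can fail by an unbounded factor, and rotation invariance does not prevent this.

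The sharpness is a worst-case statement. A particular space may need fewer sensors than the theorem guarantees, and the large gaps require many more channels than the source paper's benchmarks have. We have attained the threshold with $\mathrm{SO}(3)$-invariant spaces only at the parameters of Theorem 3.1. Our bounds also concern recovery of the whole input, so an operator that ignores part of its input may need fewer sensors. It remains open whether real $\mathrm{SO}(3)$-invariant spaces satisfy a better threshold at the other parameters.

## REPRODUCIBILITY STATEMENT

No numerical computation is used. The proofs depend only on standard linear algebra and probability and on the results stated in Appendix A.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been formally verified or independently refereed.

## A REQUISITE THEORY

**Genericity.** A nonzero analytic function on a connected analytic manifold has a closed zero set of measure zero. Consider any collection of analytic maps from such a manifold into a finite-dimensional space. The span of their values has maximal dimension on an open set of full measure: choose a basis at a maximizing point and consider a nonzero minor. We call points in a finite intersection of such sets *generic*.

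**Automatic analyticity.** Suppose a compact Lie group acts analytically and transitively on $\Omega$ and continuously on $W$. If $E$ is a finite-dimensional invariant space of continuous fields, then $u(gx_0)=\rho_W(g)(g^{-1}\cdot u)(x_0)$. Continuous finite-dimensional representations of Lie groups are analytic, so every $u\in E$ is analytic.

**Shadows.** The function $\kappa_m$ is nondecreasing, with $\kappa_m(0)=0$ and $\kappa_1(\nu)=1$ for $\nu\ge1$. In *colex order*, $S$ precedes $T$ when the largest element of their symmetric difference lies in $T$.

**Theorem A.1 (Kruskal, 1963; Katona, 1968; Lovász, 1979, Problem 13.31).** *The shadow of the first $\nu$ $m$-subsets of the positive integers in colex order consists of the first $\kappa_m(\nu)$ $(m-1)$-subsets. If $\nu=\binom ym$ with real $y\ge m$, then $\kappa_m(\nu)\ge\binom y{m-1}$.*

The ratio $\binom y{m-1}/\binom ym=m/(y-m+1)$ decreases in $y$. Consequently, for real $t\ge0$,

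$$\frac{\kappa_m(\nu)}\nu\ge\frac m{t+1}\qquad\text{whenever }1\le\nu\le\binom{m+t}m.\tag{A.1}$$

**Theorem A.2 (Matrix Chernoff bound; Tropp, 2012).** *If $X_1,\dots,X_m$ are independent positive semidefinite $N\times N$ matrices with $\mathbb EX_i=I$ and $\|X_i\|\le R$, then*

$$\Pr\Big[\lambda_{\min}\Big(\sum_iX_i\Big)\le m/2\Big]\le Ne^{-m/(8R)}.$$

## B CONSTRUCTIONS AND PROOFS

### B.1 Basic Properties

*(Proof of Proposition 2.1).* If $m$ sensors are unisolvent, then $\dim F\le m\,r(F)$ for every $F\subset E$. Also $r(F)\le\dim F$. These inequalities and genericity prove part 1.

For part 2, let $\varphi(F)=\dim F-h(E)r(F)$, so that $\varphi\le0$. Evaluating at a generic point and using $(F\cap F')(x)\subset F(x)\cap F'(x)$ gives

$$r(F+F')+r(F\cap F')\le r(F)+r(F').$$

Hence $\varphi(F+F')+\varphi(F\cap F')\ge\varphi(F)+\varphi(F')$. The subspaces with $\varphi=0$ are therefore closed under sums, so there is a largest one, and it is nonzero. Since $G$ preserves $\varphi$, this subspace is invariant.

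For part 3, choose a unit vector $v\in\ker\mathcal S_\Xi$. The inputs $v$ and $-v$ have the same prediction, so one has error at least $1$. If the model is equivariant, then for every $w\in\ker\mathcal S_\Xi$,

$$\widehat{\mathcal F}(u+g\cdot w)=g\cdot\widehat{\mathcal F}(g^{-1}\cdot u+w)=\widehat{\mathcal F}(u).$$

Take $E_0$ to be the span of all such $g\cdot w$. □

### B.2 A Shadow Inequality for Slices

Call an analytic map $\psi:\Omega^m\to Z$ *admissible* if it is symmetric or alternating in its arguments and its values span the finite-dimensional space $Z$. Its *slice* at $x$ is

$$Z_x=\operatorname{span}\psi(\{x\}\times\Omega^{m-1}).$$

**Lemma B.1 (After Green, 1989).** *Let $\psi$ be admissible and let $d=\max_x\dim Z_x$. Then $d\ge\kappa_m(\dim Z-d)$. In particular, if generic slices have codimension at least $\nu\ge0$, then*

$$\dim Z\ge\nu+\kappa_m(\nu).\tag{B.1}$$

*Proof.* The last assertion follows from the first by monotonicity. We prove the first by induction on $m$ and, for fixed $m$, on $\dim Z$. It is trivial for $Z=0$. If $m=1$ and $Z\ne0$, then $d=1$ and $\kappa_1\le1$.

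Let $m\ge2$ and $Z\ne0$, so $d\ge1$. Put $Z_{xy}=\operatorname{span}\psi(\{(x,y)\}\times\Omega^{m-2})$. By genericity, we can choose $(x,y)$ to maximize simultaneously the dimensions of $Z_x$, $Z_y$, $Z_{xy}$, and $Z_x+Z_y$. Set

$$\nu=\dim Z-d,\qquad \nu_1=d-\dim Z_{xy},\qquad k=\dim(Z_x+Z_y)-d.$$

The map $\psi(x,\cdot):\Omega^{m-1}\to Z_x$ is admissible, and $Z_{xy}$ is a slice of maximal dimension. Induction on $m$ gives

$$d\ge\nu_1+\kappa_{m-1}(\nu_1).\tag{B.2}$$

The induced map $\Omega^m\to Z/Z_x$ is also admissible. Its target has dimension $\nu<\dim Z$, and its largest slice has dimension $k$. Induction on dimension gives

$$k\ge\kappa_m(\nu-k).\tag{B.3}$$

Finally, exchanging the first two arguments of $\psi$ shows that $Z_{xy}\subset Z_x\cap Z_y$. Thus

$$k=d-\dim(Z_x\cap Z_y)\le\nu_1.\tag{B.4}$$

Let $\mathcal C$ be the first $\nu-k$ $m$-subsets of the positive integers in colex order, and let $\mathcal B$ be the first $k$ $(m-1)$-subsets. By (B.3) and Theorem A.1, $\partial\mathcal C\subset\mathcal B$. The family

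$$\mathcal C\cup\{T\cup\{0\}:T\in\mathcal B\}$$

has $\nu$ members, and its shadow is $\mathcal B\cup\{T\cup\{0\}:T\in\partial\mathcal B\}$. Using (B.4) and (B.2), we conclude that

$$\kappa_m(\nu)\le k+\kappa_{m-1}(k)\le\nu_1+\kappa_{m-1}(\nu_1)\le d.\qquad\square$$

### B.3 Sufficiency Below the Threshold

The next lemma selects a field missed by the sensors in a way that does not depend on their order.

**Lemma B.2 (Symmetric null fields).** *If $s(E)>m\ge1$, there is a symmetric analytic map $\psi:\Omega^m\to E$, not identically zero, with $\mathcal S_\Xi\psi(\Xi)=0$ for every $\Xi$.*

*Proof.* Give $E$ an inner product and let $N=\dim E$. The Hermitian operator $\Gamma(\Xi)=\mathcal S_\Xi^*\mathcal S_\Xi$ depends analytically on $\Xi$ and is unchanged when the sensors are permuted. Its maximal rank $p$ is less than $N$. Write

$$\det(\lambda I-\Gamma(\Xi))=\lambda^{N-p}Q_\Xi(\lambda),\qquad P(\Xi)=Q_\Xi(\Gamma(\Xi)).$$

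The coefficients of $Q_\Xi$ are coefficients of the characteristic polynomial. Hence $P$ is analytic and symmetric in the sensors.

Where $\Gamma$ has rank $p$, the polynomial $Q_\Xi$ vanishes at its nonzero eigenvalues but not at zero. At these points, $P(\Xi)$ is a nonzero multiple of the orthogonal projector onto $\ker\mathcal S_\Xi$. By continuity, $\mathcal S_\Xi P(\Xi)=0$ everywhere. Choose $v\in E$ with $P(\cdot)v\not\equiv0$, and put $\psi=P(\cdot)v$. □

*(Proof of Theorem 2.2, part 1).* Suppose $s(E)>m$. Take $\psi$ from Lemma B.2, let $Z\subset E$ be the span of its values, and put $\nu=r(Z)$. Then $1\le\nu\le q$.

Every field in $Z_x$ vanishes at $x$, so generic slices have codimension at least $\nu$. By (B.1),

$$h(E)\ge\frac{\dim Z}{\nu}\ge1+\frac{\kappa_m(\nu)}\nu\ge H_m(q).$$

This contradicts the hypothesis. Thus $s(E)\le m$, and Proposition 2.1 completes the proof. □

*(Proof of Corollary 2.3).* Since $H_1(q)>1$, we have $h=1$ exactly when $s(E)=1$. Otherwise set $m=s(E)-1\ge1$. Theorem 2.2 gives $h\ge H_m(q)$.

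Two distinct $m$-sets have at most one common $(m-1)$-subset. Inclusion–exclusion therefore gives $\kappa_m(\nu)\ge m\nu-\binom\nu2$. It follows that $h\ge1+m-(q-1)/2$, which is the first bound.

For the second, put $\tau=m/(h-1)-1$. Then

$$s(E)-h=(h-1)\tau,$$

so $\tau\ge0$. Write $q=\binom{m+t}m$ with real $t\ge0$. By (A.1), $h-1\ge m/(t+1)$, and hence $t\ge\tau$. For $i\ge1$,

$$\left(1+\frac1{\tau+i}\right)^\tau\le e^{\tau/(\tau+i)}\le\left(1-\frac\tau{\tau+i}\right)^{-1}=1+\frac\tau i.$$

Multiplying over $i=1,\dots,m$ gives

$$q\ge\prod_{i=1}^m\left(1+\frac\tau i\right)\ge\left(\frac{\tau+m+1}{\tau+1}\right)^\tau=h^\tau.$$

Thus $\tau\le\log q/\log h$. □

*(Proof of Corollary 4.1).* Take $\Omega=G$ and $W=U^*$. To each $\lambda\in V^*$, associate the analytic field $g\mapsto(\lambda\circ\rho_V(g))|_U$. Irreducibility makes this map injective. Its image $E$ is an irreducible space under left translation, with trivial action on $W$, and $r(E)=r$. Proposition 2.1 gives $h(E)=N/r$.

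A family $(g_1,\dots,g_m)$ is unisolvent exactly when $\sum_i\rho_V(g_i)U=V$. Now apply (2.1) and use $\log N=\log h+\log r$. For the final assertion, $\log N/\log h\le1/\varepsilon$ and $1+(h-1)/\varepsilon\le h/\varepsilon$. □

### B.4 Failure at the Threshold

**Proposition B.3.** *The space (3.1) satisfies*

$$\dim E_{\mathcal A}=|\mathcal A|+|\partial\mathcal A|,\qquad r(E_{\mathcal A})=|\mathcal A|,\qquad s(E_{\mathcal A})=m+1.$$

*Let $\beta=|\partial\mathcal A|/|\mathcal A|$. If $\kappa_m(\nu)\ge\beta\nu$ for all $0\le\nu\le|\mathcal A|$, then $h(E_{\mathcal A})=1+\beta$.*

*Proof.* The channel indexed by $S\in\mathcal A$ is

$$a_S+\sum_{j\in S}\pm c_j(x)\,b_{S\setminus\{j\}}.$$

It is a combination of $m+1$ linearly independent functions. If it vanishes at $m+1$ generic points, all its coefficients vanish. Applying this to every $S$ proves the dimension formula and the bound $s(E_{\mathcal A})\le m+1$. Since $a$ is arbitrary, evaluation at every point is onto $\mathbb K^{\mathcal A}$.

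To show that $m$ sensors fail, adjoin a basis vector $e_0$ and put $\hat c=e_0+c$. Each $\omega\in\Lambda^m\mathbb K^{n+1}$ has a unique expression $\omega=a-e_0\wedge b$. Let $u_\omega$ be the corresponding field in (3.1). We have

$$\hat c(x)\wedge\omega=e_0\wedge\big(a+c(x)\wedge b\big)+c(x)\wedge a,$$

so $\hat c(x)\wedge\omega=0$ implies $u_\omega(x)=0$. Define

$$\psi(x_1,\dots,x_m)=u_{\hat c(x_1)\wedge\dots\wedge\hat c(x_m)}.$$

This map is analytic and alternating, and $\mathcal S_\Xi\psi(\Xi)=0$. Its values span $E_{\mathcal A}$ because $\hat c(\Omega)$ spans $\mathbb K^{n+1}$. In particular, $\psi$ is nonzero almost everywhere, so almost every $m$-tuple fails to be unisolvent. Proposition 2.1 now gives $s(E_{\mathcal A})>m$.

It remains to compute $h$. Fix a subspace $F\subset E_{\mathcal A}$, and put $Z=E_{\mathcal A}/F$ and $\nu=|\mathcal A|-r(F)$. The map $\psi$ induces an admissible map into $Z$. Evaluation at $x$ induces a surjection $Z\to\mathbb K^{\mathcal A}/F(x)$ that vanishes on $Z_x$. Every slice therefore has codimension at least $\nu$, and (B.1) gives

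$$\dim E_{\mathcal A}-\dim F\ge\nu+\kappa_m(\nu)\ge(1+\beta)\big(|\mathcal A|-r(F)\big).$$

Since $\dim E_{\mathcal A}=(1+\beta)|\mathcal A|$, we obtain $\dim F\le(1+\beta)r(F)$. Equality holds for $F=E_{\mathcal A}$. □

*(Proof of Theorem 2.2, part 2).* Choose $\nu\le q$ attaining the minimum in $H_m(q)$, and choose $\mathcal A$ with $|\mathcal A|=\nu$ and $|\partial\mathcal A|=\kappa_m(\nu)$. Proposition B.3 applies.

Over $\mathbb R$, take $c_j(\theta)=\cos j\theta$. Over $\mathbb C$, take $c_j(\theta)=e^{ij\theta}$, and let rotation by $\alpha$ multiply $e_j$ by $e^{ij\alpha}$. The induced action on $\Lambda^m\mathbb C^n$ is diagonal, so $\pi_{\mathcal A}$ is an intertwiner. A rotation $g$ sends the field with parameters $(a,b)$ to the field with parameters $(ga,gb)$. Hence $E_{\mathcal A}$ is invariant. □

*(Proof of Theorem 3.1).* For $n=2\ell+1$, let $c$ list a real orthonormal basis of degree-$\ell$ spherical harmonics. For $n=2\ell$, take $c=(\cos j\theta,\sin j\theta)_{j=1}^\ell$. In both cases, $c(gx)=D(g)c(x)$ for an orthogonal representation $D$.

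Let $\mathcal A$ contain all $m$-subsets, and give $W=\Lambda^m\mathbb R^n$ the action $\Lambda^mD$. As in the preceding proof, $E_{\mathcal A}$ is invariant. Put $t=n-m$, so that $\beta=m/(t+1)$. By (A.1) and Proposition B.3,

$$h=H_m(q)=1+\frac m{t+1},\qquad s(E_{\mathcal A})=m+1=h+(h-1)t.$$

Finally,

$$q=\binom{m+t}t\le\frac{(m+t+1)^t}{t!}=h^t\prod_{i=1}^t\left(1+\frac1i\right)^i\le(eh)^t.$$

Hence $t\ge\log q/\log(eh)$. □

### B.5 The Cost of Stability

The construction uses the known fact that random sets cover a cyclic group inefficiently by translates; see Bollobás et al. (2011). We include the estimate we need.

*(Proof of Theorem 3.2).* Let $p\ge k^{12}$ be a sufficiently large odd integer, and put $t=\lfloor(k/4)\log p\rfloor$.

**A set that covers poorly.** Form $J\subset\mathbb Z_p$ by including each element independently with probability $1/k$. Fix a set $T$ of size $t$. A greedy selection gives at least $p/t^2$ elements $j$ whose sets $j-T$ are pairwise disjoint. These sets independently miss $J$, each with probability

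$$(1-1/k)^t\ge4^{-t/k}\ge p^{-1/2}.$$

The probability that $J+T=\mathbb Z_p$ for some $T$ of size at most $t$ is therefore at most $p^t\exp(-p^{1/2}/t^2)$. This tends to zero because $t\le p^{1/12}\log p$. By Chebyshev's inequality, $p/(2k)\le|J|\le2p/k$ with probability tending to one. Fix $J$ of this size such that no $t$ of its translates cover $\mathbb Z_p$.

**The space.** Identify the circle with $\mathbb R/\mathbb Z$, and divide it into cells $[j/p,(j+1)/p)$. Put $N=p^3=2M+1$. Let $A$ consist of the points $a/N$ lying in cells indexed by $J$. Then $q=|A|=p^2|J|$ satisfies $p^2\le q\le p^3$. Let $E$ consist of the fields

$$u_f(\theta)=\big(f(\theta+\alpha)\big)_{\alpha\in A},$$

where $f$ is a real trigonometric polynomial of degree at most $M$. This space is rotation invariant and has dimension $N$. Trigonometric interpolation gives $r(E)=q$.

We have $\|u_f\|^2=q\|f\|^2$. Equispaced quadrature at $N$ points is exact for $f^2$, so

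$$|u_f(\theta)|^2\le\sum_{a=0}^{N-1}f(\theta+a/N)^2=N\|f\|^2=\frac Nq\|u_f\|^2.\tag{B.5}$$

For a subspace $F\subset E$, the squared Hilbert–Schmidt norm of evaluation at $\theta$ is consequently at most $(N/q)r(F)$. Its average over $\theta$ is $\dim F$. Thus $h=N/q=p/|J|\in[k/2,2k]$.

**Part 1.** Generic sensors $\theta_1,\dots,\theta_m$ give the values of $f$ at $mq$ distinct points. These determine $f$ when $mq\ge N$. Hence $s(E)=\lceil h\rceil$.

**Part 2.** Let $m\le\frac1{48}h\log q$. Then $m\le(k/8)\log p$, so $2m\le t$. If $\theta_i$ lies in cell $j_i$, then $\theta_i+A$ lies in the cells indexed by $J+\{j_i,j_i+1\}$. Some cell therefore contains no sampled point. Let $z$ be its center, and take

$$f(\theta)=\cos^{2M}\big(\pi(\theta-z)\big).$$

At every sampled point,

$$|f|\le\cos^{2M}\left(\frac\pi{2p}\right)\le\exp\left(-\frac{M\pi^2}{4p^2}\right)\le e^{-p}.$$

Since $f(z)=1$, the quadrature identity in (B.5) gives $\|f\|^2\ge1/N$. For large $p$ we have $m\le p$, and so

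$$\sigma_{\min}^2\le\frac{mq\,e^{-2p}}{q/N}\le p^4e^{-2p}\le e^{-p}\le e^{-q^{1/3}}.$$

**Part 3.** Choose the sensors independently and uniformly, and let $X_i=\mathcal S_{(\theta_i)}^*\mathcal S_{(\theta_i)}$. Then $\mathbb EX_i=I$, and (B.5) gives $\|X_i\|\le h$. Since $\log N\le\frac32\log q$, the failure probability in Theorem A.2 is less than one whenever $m>12h\log q$. □
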